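# How often the Newton–Raphson algorithm fails for *k*th power expectiles

Claude

*Autonomous unpublished manuscript*

**Abstract**
Jiang et al. (2021) compute *k*th power expectile regression by the full-step Newton–Raphson algorithm and report that it is reliable for $k\ge1.5$. We determine its limits for $1<k<2$. Without covariates, and with a short downhill step wherever a residual vanishes, it converges for every nonconstant sample and every start if and only if $k\ge3/2$ and the level lies in an explicit interval. At every other power and level, the algorithm started from the sample mean fails to converge with probability of exact order $n^{-(k-1)/(2-k)}$. This holds for independent normal errors, and for every symmetric unimodal error law with a positive Lipschitz density and all moments. With bounded covariates independent of such errors, the same lower bound holds for a randomly directed start whose distance from the solution lies between $n^{-1/(2-k)}$ and a small multiple of $1/n$. No residual vanishes in the failing runs that we exhibit.

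**Keywords** The *k*th power expectile · Newton–Raphson algorithm · Lower bound · Anti-concentration

## 1 Introduction

We work with the linear model

$$y_i=x_i'\beta_0+\varepsilon_i,\qquad i=1,\dots,n,$$

in which $x_i\in R^p$ has first component 1. For $\tau\in(0,1)$ and $1<k<2$, the *k*th power expectile estimator $\hat\beta$ minimizes

$$S(b)=\sum_{i=1}^n|\tau-I(y_i<x_i'b)|\,|y_i-x_i'b|^k .$$

The endpoints $k=1$ and $k=2$ give the estimators of Koenker and Bassett (1978) and Newey and Powell (1987). Intermediate powers were considered by Efron (1991) and Chen (1996), and were developed for the linear model by Jiang et al. (2021).

In their Sect. 4, Jiang et al. (2021) minimize $S$ by Newton–Raphson steps, with least squares as one suggested initial value. They observe good performance for $k\ge1.5$ and difficulties for smaller $k$. The obstacle they identify is an exactly zero residual, which they regard as negligible for continuous data. They give no convergence theorem.

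The closest numerical results are deterministic. Newton's method applied to $|b|^k$ multiplies $b$ by $-(2-k)/(k-1)$, which is the classical reason for a boundary at $k=3/2$ when a residual is zero at the solution. For $\tau=1/2$, Wolfe (1979) and Osborne (1985) studied reweighted least squares, which shortens the Newton step by the factor $k-1$. Li (1993) gave a globally convergent modified method that is superlinear when no residual vanishes at the solution. Adil et al. (2019) treated $k\ge2$, and Ha et al. (2025) studied fixed point iterations and finite termination for sample expectiles. To our knowledge, neither the probability that the full-step method fails nor the dependence of its stability on $\tau$ has been determined for $1<k<2$.

This paper settles both questions in the model without covariates. Theorem 1 gives the exact region of $(k,\tau)$ in which the algorithm always converges. Outside that region, our main result, Theorem 3, shows that the failure probability from the least squares start has order

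$$n^{-(k-1)/(2-k)},$$

even for normal data. Theorem 2 gives a lower bound with covariates, for very accurate starts.

The exponent has a simple origin. An observation with residual $r$ adds about $|r|^{k-2}$ to a Hessian of order $n$. It therefore controls the iteration once $|r|$ is below $n^{-1/(2-k)}$, and any of the $n$ observations can play this part. We show that such an observation creates a trap around the solution.

The harder task is to prove that the iterates do not jump over the trap, since they depend very sensitively on the data. We perturb a small group of observations while preserving many of its power sums. This moves one observation and leaves the earlier iterates almost unchanged. Proving anti-concentration by perturbing the data is a known principle (Chatterjee 2019), and the small distant effect of moment-matched configurations underlies multipole methods (Greengard and Rokhlin 1987). We also use leave-one-out residuals, as in El Karoui et al. (2013), and the idea of Coppel (1955) that a scalar iteration converges when it has no two-cycle.

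Section 2 describes the algorithm and its stable region. Section 3 states the probability bounds, and Sect. 4 gives conclusions. The proofs are collected in Sect. 5. We write $c$ and $C$ for positive constants that may change between occurrences. They may depend on $k$, $\tau$ and the model, but not on $n$.

## 2 Basic properties of the algorithm

Write $r_i(b)=y_i-x_i'b$ and $\psi(r)=|\tau-I(r<0)|\,|r|^{k-1}\operatorname{sgn}(r)$, and let $\dot\psi$ be the derivative of $\psi$. Put

$$\Psi(b)=\sum_i x_i\psi(r_i(b)),\qquad H(b)=\sum_i x_ix_i'\dot\psi(r_i(b)).$$

Formula (9) of Jiang et al. (2021) is

$$b_{t+1}=N(b_t),\qquad N(b)=b+H(b)^{-1}\Psi(b). \tag{1}$$

The iteration stays at $\hat\beta$ if it arrives there. Formula (1) is undefined at a zero residual. If $p=1$ and $b_t\ne\hat\beta$ equals an observation, we let $b_{t+1}$ be any measurably chosen point strictly between $b_t$ and $\hat\beta$. Our lower bounds never use this convention.

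For $3/2\le k<2$ define

$$K(k)=\zeta^{5-2k},\qquad\text{where }\zeta\ge1,\quad \zeta+\frac1\zeta=\frac1{2-k}.$$

Call $(k,\tau)$ *stable* if $k\ge3/2$ and

$$\kappa:=\frac{\max(\tau,1-\tau)}{\min(\tau,1-\tau)}\le K(k).$$

Call it *unstable* otherwise.

**Theorem 1** *Let $p=1$ and $1<k<2$. The iteration converges to $\hat\beta$ from every start, for every sample with at least two distinct values, if and only if $(k,\tau)$ is stable.*

Table 1 covers the intermediate powers used by Jiang et al. (2021). The levels 0.05 and 0.95 are unstable for all of them.

**Table 1** Stable levels, with rounded endpoints, and the failure exponent at unstable levels

| $k$ | Stable $\tau$ | $(k-1)/(2-k)$ |
|---|---|---|
| 1.1, 1.2, 1.3, 1.4 | none | 1/9, 1/4, 3/7, 2/3 |
| 1.5 | 1/2 only | 1 |
| 1.6 | [0.2231, 0.7769] | 3/2 |
| 1.7 | [0.1471, 0.8529] | 7/3 |
| 1.8 | [0.1003, 0.8997] | 4 |
| 1.9 | [0.0600, 0.9400] | 9 |

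## 3 Large sample properties of the algorithm

**Assumption 1** The pairs $(x_i,\varepsilon_i)$ are i.i.d., $x_i$ is bounded and independent of $\varepsilon_i$, and $E(x_ix_i')$ is nonsingular.

**Assumption 2** The errors have a positive Lipschitz density $f$ on $R$ and moments of all orders.

**Assumption 3** The density $f$ is symmetric about zero and nonincreasing on $[0,\infty)$.

**Remark 1** Normal, logistic and Laplace errors satisfy Assumptions 2 and 3. Assumption 3 serves to control the first steps from the sample mean.

Set $\ell=n^{-1/(2-k)}$. We first consider starts that are much closer to $\hat\beta$ than its sampling error.

**Theorem 2** *Let Assumptions 1 and 2 hold and let $(k,\tau)$ be unstable. There is $c_0>0$ such that the following hold for all large $n$.*

(i) *Let $0<\rho\le c_0/n$ and $b_0=\hat\beta+\rho U$, where $U$ is uniform on the unit sphere and independent of the data. With probability at least $c\min(\rho,\ell)^{k-1}$, the iteration never meets a zero residual and does not converge.*

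(ii) *Fix $B>0$ and let $n^{-B}\le\rho\le\ell$. With probability at least $1-C_B\rho^{k-1}$, the iteration converges to $\hat\beta$ from every start within distance $\rho$ of $\hat\beta$.*

Thus the order in (i) is sharp in the range covered by (ii). The next result concerns the least squares start.

**Theorem 3** *Let $p=1$, let Assumptions 1–3 hold, and let $b_0=\bar y$. If $(k,\tau)$ is unstable, then for all large $n$,*

$$c\,n^{-(k-1)/(2-k)}\le P(b_t\not\to\hat\beta\text{ as }t\to\infty)\le C\,n^{-(k-1)/(2-k)}.$$

*The lower bound also holds for the event that no iterate has a zero residual and $\liminf_t|b_{t+1}-b_t|\ge c\ell$.*

**Remark 2** Apply Theorems 1 and 3 to the initial segments of one infinite sample. For $k>3/2$, the Borel–Cantelli lemma shows that almost surely only finitely many sample sizes produce a failure. For $k<3/2$, and for $k=3/2$ with $\tau\ne1/2$, the expected number of such sample sizes is infinite. This gives a precise meaning to the boundary seen in simulations.

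**Remark 3** The failures that we construct are numerical. The iterates oscillate within $o(1/n)$ of $\hat\beta$, so they remain statistically adequate, but their steps do not tend to zero.

## 4 Conclusion

Continuity of the data does not guarantee convergence of (1), and neither does the condition $k\ge1.5$. Without covariates, a guarantee for all nonconstant samples holds exactly at the stable pairs. At unstable pairs, under Assumptions 1–3, the best possible bound on the failure probability from the sample mean has order $n^{-(k-1)/(2-k)}$. For $k=1.1$ this is only $n^{-1/9}$.

For $p\ge2$ we have treated only accurate starts, and we do not claim that stable pairs always give convergence. The least squares start in that setting remains open.

## 5 Proofs

Put $\alpha=k-1$ and $\gamma=2-k$. We repeatedly use

$$r\dot\psi(r)=\alpha\psi(r),\qquad \ell^{-\gamma}=n,\qquad \ell^\alpha=n\ell=n^{-\alpha/\gamma},\qquad \ell\le n^{-k}.$$

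Write $\hat r_i=r_i(\hat\beta)$ and $d(b)=\min_i|r_i(b)|$. Matrix inequalities refer to the positive semidefinite order.

### The proof of Theorem 1

For nonzero $a_1<a_2$ let

$$D(a_1,a_2)=\psi(a_2)-\psi(a_1)-(a_2-a_1)\{\dot\psi(a_1)+\dot\psi(a_2)\}.$$

**Lemma 1** *If $(k,\tau)$ is unstable, then $D(a_1,a_2)>0$ for some $a_1<0<a_2$. If it is stable, then $D\le0$, with equality for at most one value of $a_2/a_1$.*

*Proof* If $a_1$ and $a_2$ have the same sign, then $D<0$ because $\dot\psi$ is positive and monotone between them. Otherwise, by reflection and homogeneity, take $\tau\ge1/2$, $a_1=-1$ and $a_2=s>0$. Then

$$\frac{D}{1-\tau}=\kappa s^{-\gamma}(\gamma s-\alpha)-(\alpha s-\gamma).$$

For $k<3/2$ this is positive at $s=1$. For $k=3/2$ it equals $(s-1)(\kappa s^{-1/2}-1)/2$, which proves the assertion in that case.

Let $k>3/2$. Then $D<0$ for $\gamma/\alpha\le s\le\alpha/\gamma$. For $s>\alpha/\gamma$, $D$ has the sign of $\kappa-\varphi(s)$, where

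$$\varphi(s)=s^\gamma\frac{\alpha s-\gamma}{\gamma s-\alpha}.$$

This function tends to infinity at both ends of $(\alpha/\gamma,\infty)$. Its critical point equation reduces to $\gamma^2(1+s)^2=s$, so its unique minimizer there is $s=\zeta^2$. Substituting $\gamma=\zeta/(1+\zeta^2)$ gives the minimum $\zeta^{2\gamma+1}=K(k)>1$.

For $s<\gamma/\alpha$, the inequality $D\ge0$ would require $\kappa\le\varphi(s)=1/\varphi(1/s)<1$, which is impossible. □

When $p=1$, every step is directed towards $\hat\beta$. Call a step a *crossing* if it ends on the other side of $\hat\beta$.

**Lemma 2** *Let $p=1$. An orbit with finitely many crossings converges to $\hat\beta$.*

*Proof* Otherwise the orbit is eventually strictly monotone, with a limit $b_\infty\ne\hat\beta$. For large $t$, $b_t$ is not an observation, $|\Psi(b_t)|$ is bounded away from zero, and $H(b_t)=O(|b_t-b_\infty|^{-\gamma})$. Since $\gamma<1$, the step length eventually exceeds $|b_t-b_\infty|$, a contradiction. □

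Suppose that $(k,\tau)$ is stable. Extend $N$ continuously by $N(y_i)=y_i$. We claim that

$$\text{no pair } b<b^*\text{ satisfies } N(b)\ge b^*\text{ and } N(b^*)\le b. \tag{2}$$

Neither member of such a pair is an observation, and

$$\Psi(b)\ge H(b)(b^*-b),\qquad-\Psi(b^*)\ge H(b^*)(b^*-b).$$

Adding gives $\sum_iD(y_i-b^*,y_i-b)\ge0$. By Lemma 1 all the ratios $(y_i-b)/(y_i-b^*)$ agree, so all the $y_i$ agree. This proves (2).

By Lemma 2 we may assume that there are infinitely many crossings, say $u_j\mapsto v_j=N(u_j)$ in order of occurrence. The point $u_{j+1}$ lies between $\hat\beta$ and $v_j$, possibly at $v_j$. By (2), $v_{j+1}$ lies strictly between $\hat\beta$ and $u_j$. Hence the iterates on each side of $\hat\beta$ are monotone. The continuous map $N$ exchanges their two limits, so by (2) both equal $\hat\beta$.

Necessity follows from Theorem 3, whose proof does not use Theorem 1. □

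### The proof of Theorem 2

By equivariance take $\beta_0=0$. Let $\mu$ solve $E\psi(\varepsilon_1-\mu)=0$, and put

$$\beta^*=(\mu,0,\dots,0)',\qquad\mathcal B=\{b:|b|\le|\mu|+1\},$$

$$\sigma=\alpha^2\gamma/4,\qquad\lambda=n^{-1+\sigma/2},\qquad\phi_n=\min(\dot\psi,n^{1-\alpha^2}).$$

Note that $\phi_n(r)=\dot\psi(r)$ for $|r|\ge n^{-k}$.

**Lemma 3** *Under Assumptions 1 and 2, for each $B>0$ there are a constant $L$ and events $\Omega_n$ with $P(\Omega_n^c)=O(n^{-B})$ on which the following hold.*

(i) *The function $S$ and all its leave-one-out versions are strongly convex on $\mathcal B$ with modulus $cn$. Their minimizers are within $n^{-1/4}$ of $\beta^*$.*

(ii) *For each $b\in\mathcal B$, at most $L$ indices satisfy $|r_i(b)|\le2n^{-1-\alpha/2}$.*

(iii) *For each $b\in\mathcal B$, $|n^{-1}\sum_i\phi_n(r_i(b))-E\dot\psi(r_1(b))|\le n^{-\sigma}$.*

(iv) *If $p=1$, then $|\bar y|\le n^{-1/4}$, and every subinterval of $\mathcal B$ of length $\lambda$ contains between 2 and $Cn\lambda$ observations.*

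*Moreover, for every $s>0$,*

$$P(\Omega_n,\ |\hat r_i|\le s)\le C(s+s^\alpha/n). \tag{3}$$

*Proof* On $\mathcal B$ we have $\dot\psi(r_i(b))\ge cI(|\varepsilon_i|\le1)$, so Hoeffding's inequality gives the strong convexity. The vector $\Psi(\beta^*)$ and its leave-one-out versions are centered i.i.d. sums with all moments. They are all at most $n^{2/3}$ in norm, except with probability $O(n^{-B})$. This proves (i).

The density $f$ is bounded. For fixed $b$, the probability that $L$ residuals are at most $3n^{-1-\alpha/2}$ in size is therefore at most $(Cn^{-\alpha/2})^L$. A union bound over a net of mesh $n^{-2}$ proves (ii) for large $L$.

The summands in (iii) have size and variance $O(n^{1-\alpha^2})$, and the truncation bias is $O(n^{-k\alpha})$. Bernstein's inequality bounds the probability of a deviation $n^{-\sigma}/2$ by $2\exp(-cn^{\alpha^2-2\sigma})$. The Lipschitz constant of $\phi_n$ is polynomial in $n$, so a net of polynomial size proves (iii). Moment and binomial tail bounds give (iv), where we may center the errors when $p=1$. They are already centered under Assumption 3.

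Finally, let $\hat\beta_{-i}$ be the fit without observation $i$. The score of the remaining observations at $\hat\beta$ is $-x_i\psi(\hat r_i)$. By (i), $|\hat\beta-\hat\beta_{-i}|\le C|\hat r_i|^\alpha/n$. The event in (3) thus implies $|\varepsilon_i-x_i'\hat\beta_{-i}|\le s+Cs^\alpha/n$. Since $\varepsilon_i$ is independent of $x_i'\hat\beta_{-i}$, (3) follows. □

The next lemma constructs the trap. Its constants do not depend on $s$.

**Lemma 4** *Under the conditions of Theorem 2, there are constants $c_0,A>0$ and $\delta_0\in(0,1)$ with the following property. For large $n$ and $0<s\le\delta_0\ell$, there are disjoint events $G_1,\dots,G_n$, obtained from one another by permuting the observations, with $P(G_i)\ge cs^\alpha/n$. On $G_i$ the following hold.*

(i) *We have $|\hat r_i|\le Cs$ and $|\hat r_j|\ge c/n$ for $j\ne i$. With observation $i$ omitted, $H(b)\le CnI$ for $|b-\hat\beta|\le c_0/n$.*

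(ii) *Suppose that $As\le|b-\hat\beta|\le c_0/n$ and $|x_i'(b-\hat\beta)|\ge|b-\hat\beta|/2$. Then the orbit of $b$ never meets a zero residual, and all its steps have length at least $cs$.*

*Proof* We first choose some constants. Take $a_1<0<a_2$ with $D(a_1,a_2)>0$, and then $g_0$ with

$$\psi(a_1)+\dot\psi(a_1)(a_2-a_1)<g_0<\psi(a_2)-\dot\psi(a_2)(a_2-a_1).$$

Since $r\dot\psi(r)=\alpha\psi(r)$, every sufficiently small $\eta\in(0,\gamma)$ satisfies

$$\frac{g_0-\eta+(\gamma-\eta)|\psi(a_1)|}{\dot\psi(a_1)+\eta}\ge a_2,\qquad
\frac{-g_0-\eta+(\gamma-\eta)\psi(a_2)}{\dot\psi(a_2)+\eta}\ge|a_1|. \tag{4}$$

Fix such an $\eta$.

*The event.* A minus subscript denotes omission of observation $i$, and $x=x_i$. Apply (3) to the other $n-1$ observations, whose residuals at $\hat\beta_-$ we call $\tilde r_j$. For a small constant $c'>0$, all $|\tilde r_j|$ exceed $c'/n$ with probability at least $3/4$. Integrating (3) over residual sizes above $c'/n$ and using Markov's inequality, we obtain an event of probability at least $1/2$ on which $\hat\beta_-\in\mathcal B$ and

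$$cnI\le H_-(\hat\beta_-)\le CnI,\qquad\sum_{j\ne i}|\tilde r_j|^{-1-\gamma}\le Cn^{1+\gamma}. \tag{5}$$

This event does not involve observation $i$.

Translate the parameter so that $\hat\beta_-=0$, and let $u$ be the $i$th residual at that point. Put $\chi(b)=x'H_-(b)^{-1}x$. For a small $c_1$ and $|b|\le c_1/n$, (5) gives $|H_-(b)-H_-(0)|\le Cn^{1+\gamma}|b|$. Since $1\le|x|\le C$ and

$$N_-(b)=H_-(b)^{-1}\int_0^1\{H_-(b)-H_-(tb)\}b\,dt,$$

we have in this ball

$$|N_-(b)|\le Cn^\gamma|b|^2,\qquad\chi(b)=\chi(0)\{1+O(n^{-\alpha})\},\qquad c/n\le\chi(b)\le C/n. \tag{6}$$

Define $G_i$ by adding the requirement

$$|u/\chi(0)-g_0s^\alpha|\le\eta s^\alpha/2. \tag{7}$$

Given $x$ and the other observations, (7) confines $\varepsilon_i$ to an interval of length at least $cs^\alpha/n$ inside a fixed compact set. Hence $P(G_i)\ge cs^\alpha/n$.

On the sphere $|b|=c_1/n$ we have $b'\Psi(b)\le-cn|b|^2+C|b|n^{-\alpha}<0$. By convexity, $\hat\beta$ lies inside. With $M=\int_0^1H_-(t\hat\beta)\,dt$, its score equation gives

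$$\hat\beta=M^{-1}x\psi(\hat r_i),\qquad u=\hat r_i+x'M^{-1}x\,\psi(\hat r_i).$$

The two terms in $u$ have the same sign, and $|u|\le Cs^\alpha/n$. Therefore

$$|\hat r_i|\le Cs,\qquad|\hat\beta|\le Cs^\alpha/n. \tag{8}$$

This proves (i) for $c_0\le c_1/2$. It also proves disjointness, since $i$ is the unique index of the smallest absolute residual.

*The trap.* Write $r=r_i(b)$, $b^+=N(b)$, $r^+=r_i(b^+)$ and $g=\{u-x'N_-(b)\}/\chi(b)$. Separating observation $i$ in the Newton equation gives

$$b^+=N_-(b)+H_-(b)^{-1}xv,\qquad v=\gamma\psi(r)+\dot\psi(r)r^+,\qquad
r^+=\frac{g-\gamma\psi(r)}{\dot\psi(r)+1/\chi(b)}. \tag{9}$$

In particular, $v$ is a convex combination of $g$ and $\gamma\psi(r)$. By (6) and (7), for small $\delta_0$ and some constant $C_1$,

$$|g-g_0s^\alpha|\le\eta s^\alpha+C_1n^{1+\gamma}|b|^2,\qquad1/\chi(b)\le\eta s^{-\gamma}.$$

Define

$$\mathcal T=\{b:\ |b|\le c_1/n,\ \ r\notin(sa_1,sa_2),\ \ C_1n^{1+\gamma}|b|^2\le\eta|\psi(r)|\}.$$

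No residual vanishes on $\mathcal T$. If $b\in\mathcal T$ and $r\le sa_1$, then

$$r^+\ge\frac{(g_0-\eta)s^\alpha+(\gamma-\eta)|\psi(r)|}{\dot\psi(r)+\eta s^{-\gamma}}\ge sa_2.$$

The last inequality holds at $r=sa_1$ by (4), and the fraction increases with $|r|$. In the same way, $r\ge sa_2$ implies $r^+\le sa_1$.

These estimates also give $|g-\gamma\psi(r)|\ge c|r|^\alpha$ and $|v|\le C|r|^\alpha$. Since $|r|\le C/n$, (6) and (9) yield

$$|r^+|\ge c|r|/n,\qquad|b^+|\le C|r|^\alpha/n=o(1/n).$$

Consequently

$$n^{1+\gamma}|b^+|^2\le Cn^{-\alpha}|r|^{2\alpha}\le C|r|^\alpha|\psi(r^+)|=o(|\psi(r^+)|).$$

Thus $N(\mathcal T)\subset\mathcal T$. The $i$th residual jumps across $(sa_1,sa_2)$ at every step, so every step has length at least $cs$.

Finally, let $b$ be as in (ii). For large $A$, (8) gives $|r|\ge|b-\hat\beta|/4\ge s\max(|a_1|,a_2)$. Also

$$n^{1+\gamma}|b|^2\le2c_0^{1+\gamma}|b-\hat\beta|^\alpha+Cn^{-\alpha}s^{2\alpha}\le\{Cc_0^{1+\gamma}+o(1)\}|\psi(r)|.$$

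Hence $b\in\mathcal T$ if $c_0$ is small. □

For part (i) of the theorem, take $s=\min(\rho/A,\delta_0\ell)$. Since $|x_i|\ge1$, the conditional probability that $|x_i'U|\ge1/2$ is bounded below. Summing over the disjoint events $G_i$ gives the bound $cs^\alpha$.

For part (ii), let $M_0$ be a large constant and write $d=d(\hat\beta)$. Since $n\rho\le\rho^\alpha$, (3) shows that $\Omega_n\cap\{d\ge M_0\rho\}$ has probability at least $1-C\rho^\alpha$. On this event put $\|e\|^2=e'H(\hat\beta)e$. Then

$$|x_i'e|/|\hat r_i|\le C\|e\|d^{-k/2}\quad\text{for every }i.$$

If $\|e\|d^{-k/2}$ is small, each weight $\dot\psi(r_i)$ changes by a factor $1+O(\|e\|d^{-k/2})$ along the segment from $\hat\beta$ to $\hat\beta+e$. It follows that

$$\|N(\hat\beta+e)-\hat\beta\|\le Cd^{-k/2}\|e\|^2 .$$

For $|e|\le\rho$, Lemma 3(ii) and (iii) give

$$\|e\|^2\le C\rho^2(n+d^{-\gamma})\le C\rho^k\le CM_0^{-k}d^k.$$

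The iteration therefore converges when $M_0$ is large. □

### The proof of Theorem 3

By reflection take $\tau\ge1/2$, so that $\mu\ge0$. Use Lemma 3 with $B=2+1/\gamma$, which gives $nP(\Omega_n^c)=o(\ell)$.

Let $J(b)=E\dot\psi(\varepsilon_1-b)$. For $e=b-\hat\beta\ne0$, let $\bar H(b)$ and $\bar J(b)$ be the averages of $H$ and $J$ between $\hat\beta$ and $b$. Then

$$\Psi(b)=-e\bar H(b),\qquad N(b)-\hat\beta=e\{1-\bar H(b)/H(b)\}. \tag{10}$$

**Lemma 5** *On $\Omega_n$, uniformly for $b\in\mathcal B$,*

$$-n^{-\sigma}\le H(b)/n-J(b)\le n^{-\sigma}+C\{\ell/d(b)\}^\gamma,$$

$$|\bar H(b)/n-\bar J(b)|\le Cn^{-\sigma}+C\{\ell/\max(|e|,d(\hat\beta))\}^\gamma .$$

*Proof* The first line follows from Lemma 3(ii) and (iii). For the second we must bound the average of $\sum_i(\dot\psi-\phi_n)(r_i)$ over the segment. Only observations within $h=n^{-k}$ of the segment contribute.

If $|e|\ge h$, there are at most $C|e|/h$ of them, and each contributes at most $2h^\alpha$ to the integral. The average is then at most $Ch^{-\gamma}=Cn^{1-\alpha^2}$.

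If $|e|<h$, there are at most $L$ of them. Each contributes to the average at most

$$|\psi(\hat r_i-e)-\psi(\hat r_i)|/|e|\le C\max(|e|,|\hat r_i|)^{-\gamma}.\qquad\square$$

The function $J$ is positive. It is Lipschitz, because $\dot\psi$ is the sum of a bounded Lipschitz function and an integrable function, and $f$ is Lipschitz. Moreover,

$$J(b)=\alpha(1-\tau)E|\varepsilon_1-b|^{-\gamma}+\alpha(2\tau-1)\int_0^\infty r^{-\gamma}f(b+r)\,dr.$$

By Assumption 3, both $P(|\varepsilon_1-b|\le r)$ and $f(b+r)$ are nonincreasing in $b\ge0$, and hence so is $J$. On $\Omega_n$ it follows that

$$\bar J/J\ge c\ \text{ and }\ |\bar J/J-1|\le C|e|\ \text{ on }\mathcal B,\qquad
\bar J/J\le1+o(1)\ \text{ on }[-n^{-1/4},\hat\beta). \tag{11}$$

Fix $c_2\le1/4$ so that $|\bar J/J-1|\le1/4$ for $|e|\le c_2$. Put

$$\mathcal I_0=[\hat\beta-c_2,\hat\beta+c_2],\qquad\mathcal I=\mathcal I_0\cup[-n^{-1/4},\hat\beta].$$

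The interval $\mathcal I$ contains $\bar y$.

*Step 1: the upper bound.* Suppose that $\Omega_n$ holds and $d(\hat\beta)\ge M_0\ell$, with $M_0$ a large constant. Away from the observations, Lemma 5 and (11) give $0<\bar H/H\le3/2$ on $\mathcal I_0$ and $0<\bar H/H\le1+o(1)$ on $\mathcal I\setminus\mathcal I_0$.

By (10), the orbit increases while it is outside $\mathcal I_0$ and cannot jump over $\mathcal I_0$. Once inside, its distance from $\hat\beta$ never increases, and every crossing at least halves that distance. Together with Lemma 2, this proves convergence. By (3), the excluded event has probability at most $Cn\ell$.

*Step 2: reduction of the lower bound.* Use Lemma 4 with $s=\delta\ell$, where the constant $\delta\le\delta_0$ will be chosen last. The constants $c$ and $C$ below do not depend on $\delta$. We have

$$P(G_1)\ge c\delta^\alpha\ell. \tag{12}$$

Put $\ell_1=n^{\alpha/4}\ell$ and $e_t=b_t-\hat\beta$. Let $\theta$ be the first $t$ at which $|e_t|\le c_0/n$ or $d(b_t)\le\ell_1$.

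On $\Omega_n$, if $t<\theta$ and $b_t\in\mathcal I$, Lemma 5 gives $\bar H/H=\bar J/J+O(n^{-\sigma})$ at $b_t$. By (10) and (11), $b_{t+1}\in\mathcal I$ and

$$|e_{t+1}|\le|e_t|\min\{q,\ C|e_t|+Cn^{-\sigma}\} \tag{13}$$

for a constant $q<1$. Hence $\theta\le T:=C\log\log n$.

If $1\le t\le\theta$ and $|e_t|>c_0/n$, then (13) forces $|e_{t-1}|\ge cn^{-1+\sigma}$. For such $t$ we therefore have

$$|e_{t'}|\ge cn^{-1+\sigma}\quad\text{and}\quad|b_{t'}-b_t|\ge cn^{-1+\sigma}\qquad\text{for all }t'<t. \tag{14}$$

On $G_1\cap\Omega_n$, Lemma 4(ii) applies to $b_\theta$ unless one of the following occurs:

(a) $|e_\theta|>c_0/n$, in which case $|b_\theta-y_j|\le\ell_1$ for some $j\ne1$;

(b) $|e_\theta|<A\delta\ell$.

We show that, within $G_1\cap\Omega_n$, case (a) has probability $o(\ell)$ and case (b) has probability at most $C\delta\ell$.

*Step 3: a perturbation of the sample.* Put

$$m=\lceil\sqrt{\log n}\,\rceil,\qquad W=(2m+1)^m=n^{o(1)},\qquad\Delta=n^{\alpha/2}\ell\le n^{-1-\alpha/2}.$$

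Fix an index $j$ and a side, left or right. Consider a sample in $\Omega_n$ with $|y_j|\le\mu+2/3$. For $\omega\in[0,\lambda)$, the grid $\omega+\lambda\mathbb Z$ divides the line into cells. Call $\omega$ *admissible* if no observation within $(2m+2)\lambda$ of $y_j$ lies within $W\Delta$ of the grid. By Lemma 3(iv), the proportion of inadmissible $\omega$ is at most $CmWn\Delta=o(1)$.

For admissible $\omega$, let $z_0=y_j$. For $l=1,\dots,m$, consider the cell $2l$ places from that of $y_j$ on the chosen side. Let $z_l$ be the observation in it with the smallest index other than 1. It exists by Lemma 3(iv).

A *move of size* $v\in[0,\Delta]$ fixes all other observations and runs the system

$$\frac{dz_0}{dv}=1,\qquad\frac{dz_l}{dv}=-\prod_{1\le l'\le m,\ l'\ne l}\frac{z_0-z_{l'}}{z_l-z_{l'}},\quad l=1,\dots,m, \tag{15}$$

for time $v$. While the points remain in their cells, their mutual distances lie between $\lambda$ and $(2m+1)\lambda$, so their speeds are at most $W$. By admissibility they never leave their cells, and each is displaced by at most $Wv$.

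**Lemma 6** *For fixed $c>0$ and large $n$, the following hold.*

(i) *A move preserves $\bar y$. It changes $\Psi(b)$ and $H(b)$ by at most $n^{-\sigma m/3}$ whenever $b$ is not an observation and $|b-y_j|\ge cn^{-1+\sigma}$.*

(ii) *Let $E\subset\Omega_n\cap\{|y_j|\le\mu+2/3\}$ and $F$ be events, let $Z$ be a statistic, and let $0<V\le\Delta$. Suppose that every move of size $v\le V$ takes a sample in $E$ to a sample in $F\cap\{|Z-v|\le w\}$. Then $P(E)\le8wP(F)/V$.*

*Proof* The products in (15) are Lagrange interpolation weights. For a function $g$ that is smooth on an interval containing the $z_l$, the interpolation remainder formula gives

$$\frac d{dv}\sum_{l=0}^mg(z_l)=\frac{g^{(m+1)}(\xi)}{m!}\prod_{l=1}^m(z_0-z_l)$$

for some $\xi$ in their convex hull. Taking $g(z)=z$ shows that $\bar y$ is preserved. For $g=\psi(\cdot-b)$ or $g=\dot\psi(\cdot-b)$, the right side is bounded in absolute value by

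$$(m+1)n^2(Cm\,n^{-\sigma/2})^m\le n^{-\sigma m/3}.$$

This proves (i).

For fixed $\omega$ and $v$, the move preserves the cell of every observation. The selected indices can therefore be recovered from the new sample, and the move is injective. The divergence of (15) is at most $m^2W/\lambda$ in absolute value, so the Jacobian is $\exp\{O(m^2W\Delta/\lambda)\}=1+o(1)$. The joint density changes by a factor $\exp\{O(mW\Delta)\}=1+o(1)$. Thus

$$P(E,\ \omega\text{ admissible})\le2P(F,\ |Z-v|\le w).$$

Average over $\omega\in[0,\lambda)$ and $v\in[0,V]$. The left side becomes at least $P(E)/2$, and the right side at most $4wP(F)/V$. □

A tilde will denote quantities computed from the moved sample. For $t<\theta$, within $\ell_1/2$ of $b_t$ we have $H\ge cn$, $|\Psi|\le Cn|e_t|$ and $|\dot H|\le Cn\ell_1^{-1-\gamma}$. Hence $|\dot N|=|\Psi\dot H|/H^2\le n^C$ there.

Suppose that $t\le\theta$ and that $b_0,\dots,b_{t-1}$ are all at least $cn^{-1+\sigma}$ from $y_j$. Lemma 6(i) gives $\tilde b_0=b_0$ and, by induction on $t'<t$,

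$$|\tilde b_{t'+1}-b_{t'+1}|\le n^C|\tilde b_{t'}-b_{t'}|+Cn^{-\sigma m/3}.$$

Since $m/T\to\infty$, these differences stay below $\ell_1/2$, as the induction requires, and

$$\max_{t'\le t}|\tilde b_{t'}-b_{t'}|\le n^{-\sigma m/4}. \tag{16}$$

This is eventually smaller than any fixed negative power of $n$.

We also need the event

$$F_0=\{|\Psi(y_1)|\le C_2n\ell\},$$

with $C_2$ a large constant. On $F_0\cap\Omega_n$, monotonicity of $\Psi$ and Lemma 3(i) give $|\hat r_1|\le C\ell$. Hence (3) yields $P(F_0)\le C\ell$.

On $G_1$, Lemma 4(i) gives $|\Psi(y_1)|\le C(s^\alpha+ns)\le Cn\ell$, and every other observation is at least $c/n$ from $y_1$. Displacing $m+1$ of those observations by at most $W\Delta$ changes $\Psi(y_1)$ by at most $CmW\Delta n^\gamma=o(n\ell)$. Displacing $y_1$ by at most $\ell$ changes it by at most $Cn\ell$, again by Lemma 4(i). For large $C_2$, every move used below therefore ends in $F_0$.

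*Step 4: case (a).* Let $E_{t,j}$ be the part of case (a) on which $\theta=t$ and $|b_t-y_j|\le\ell_1$. Move $y_j$ by $v\le\Delta$, using cells on the right. By (14), estimate (16) applies up to time $t$, and so

$$|\tilde y_j-\tilde b_t-v|\le2\ell_1.$$

Lemma 6(ii), with $Z=y_j-b_t$, gives

$$P(E_{t,j})\le\frac{16\ell_1}{\Delta}\,P(F_0,\ b_t\in\mathcal B,\ |y_j-b_t|\le2\Delta).$$

Sum over $j$ using Lemma 3(ii), and then over $t\le T$. The probability of case (a) is at most

$$16(T+1)n^{-\alpha/4}\{LP(F_0)+nP(\Omega_n^c)\}=o(\ell).$$

*Step 5: case (b).* Move $y_1$ by $v\le\ell$. If $\theta\ge1$, use cells on the side of $y_1$ opposite to $b_{\theta-1}$. If $\theta=0$, use cells on the right. This divides case (b) into two events, one for each side. We claim that

$$\tilde b_\theta-b_\theta=o(\ell). \tag{17}$$

This is immediate if $\theta=0$. Otherwise, (14) applied at $t=\theta-1$ shows that (16) holds up to time $\theta-1$. Put $R=|e_{\theta-1}|>c_0/n$. By the choice of side, all moved observations stay at least $R/2$ from $\tilde b_{\theta-1}$. At that point the move changes $\Psi$ by at most $CmW\ell R^{-\gamma}$, and it changes $H$ by at most $CmW\ell R^{-1-\gamma}=o(n)$. Since $|\Psi|\le CnR$ and $H\ge cn$, it changes $N$ by at most

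$$CmW\ell R^{-\gamma}/n\le\ell\,n^{-\alpha+o(1)}.$$

Together with (16) and $|\dot N|\le n^C$, this proves (17).

For any sample, let $Z$ be the value of $y_1-b_t$ at the first $t$ with $|y_1-b_t|\le c_0/(2n)$, and let $Z=\infty$ if there is no such $t$. For the moved sample this time is the original $\theta$, by (16) and (17). In case (b) we have $|y_1-b_\theta|\le C\delta\ell$, so $|\tilde Z-v|\le C\delta\ell$ for large $n$. Apply Lemma 6(ii) with $V=\ell$ to each side. The probability of case (b) is at most $C\delta P(F_0)\le C\delta\ell$.

*Step 6: completion.* By (12) and Steps 4 and 5, the probability that $G_1$ occurs and the orbit enters the trap without meeting a zero residual is at least

$$\{c\delta^\alpha-C\delta-o(1)\}\,\ell.$$

Since $\alpha<1$, a small fixed $\delta$ makes this at least a positive multiple of $\ell$. By exchangeability, the same bound holds for each of the $n$ disjoint events $G_i$. Their total probability is at least a positive multiple of $n\ell=n^{-(k-1)/(2-k)}$. Inside the trap no residual vanishes and every step has length at least $c\delta\ell$. □

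## References

Adil, D., Peng, R., Sachdeva, S. (2019). Fast, provably convergent IRLS algorithm for *p*-norm linear regression. *Advances in Neural Information Processing Systems*, *32*.

Chatterjee, S. (2019). A general method for lower bounds on fluctuations of random variables. *Annals of Probability*, *47*, 2140–2171.

Chen, Z. (1996). Conditional $L_p$-quantiles and their application to the testing of symmetry in non-parametric regression. *Statistics & Probability Letters*, *29*, 107–115.

Coppel, W. A. (1955). The solution of equations by iteration. *Proceedings of the Cambridge Philosophical Society*, *51*, 41–43.

Efron, B. (1991). Regression percentiles using asymmetric squared error loss. *Statistica Sinica*, *1*, 93–125.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C., Yu, B. (2013). On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences*, *110*, 14557–14562.

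Greengard, L., Rokhlin, V. (1987). A fast algorithm for particle simulations. *Journal of Computational Physics*, *73*, 325–348.

Ha, T. K. L., Hamel, A. H., Kostner, D. (2025). Computing expectiles via fixed point iterations. arXiv:2509.00408.

Jiang, Y., Lin, F., Zhou, Y. (2021). The *k*th power expectile regression. *Annals of the Institute of Statistical Mathematics*, *73*, 83–113.

Koenker, R., Bassett, G. (1978). Regression quantiles. *Econometrica*, *46*, 33–50.

Li, Y. (1993). A globally convergent method for $l_p$ problems. *SIAM Journal on Optimization*, *3*, 609–629.

Newey, W. K., Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica*, *55*, 819–847.

Osborne, M. R. (1985). *Finite algorithms in optimization and data analysis*. Chichester: Wiley.

Wolfe, J. M. (1979). On the convergence of an algorithm for discrete $L_p$ approximation. *Numerische Mathematik*, *32*, 439–459.
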